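\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\emph{Proof.} }{\hfill$\square$\medskip}

\begin{document}

\title{One exchange suffices: a short proof of the core theorems for many-to-one matching with indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a many-to-one matching market in which ties are allowed, firms have responsive preferences, and no agent is indifferent between a partner and being unmatched. Bonifacio, Juarez, Neme and Oviedo proved that stable matchings lie in the core, that the strongly stable matchings form the strong core, and that the super stable matchings form the super core. We prove the three statements together by one short argument: take a deviation of a firm that hires as few new workers as possible, and undo one of the hires.
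\end{abstract}

\section{Introduction}

Stability and the core are two ways of asking whether a matching will last. A matching is ``stable'' if no single agent and no firm--worker pair wants to depart from it. It is in the ``core'' if no coalition, however large, wants to leave the market and rematch internally. When preferences have ties, ``wants'' can mean that everyone involved gains, that someone gains and nobody loses, or just that nobody loses. For pairs, these readings give the stable, strongly stable and super stable matchings of \citet{irving}. For coalitions, they give the core, the strong core and the super core.

\citet{bjno} compare the two hierarchies in many-to-one markets with responsive preferences and no indifference to being unmatched. They obtain an inclusion at the first level and equalities at the other two. The difficult part is to extract from a coalition a blocking pair of the right kind. In this note we do so for the three levels at once. We choose a deviation of a firm with the fewest new workers. Undoing one hire then leaves the firm no better off than it was originally, and this single comparison shows that the firm and a suitably chosen new worker block.

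For strict preferences, the relation between stability and the core goes back to \citet{roth}; see also \citet[Chapter 5]{rs}. From that theory we borrow the ideas of looking at one firm of the coalition, of comparing an incoming worker with an outgoing one, and of not consulting the workers who stay, as in group stability. With ties, \citet{bjno} rank the incoming and outgoing workers, distinguish cases by the sizes of these two sets, and connect the old and new workforces by chains of replacements. They do this for each of the three notions, with further subcases for the strong core.\footnote{Our descriptions and numbering refer to the arXiv version of their paper.} \citet{kamiyama} extends their theorems to matroid constraints. He also treats the notions separately, each time through a complete sequence of exchanges between two bases. Our exchange is a single step of such a sequence, and minimality makes the other steps unnecessary. Choosing a closest counterexample is itself a familiar way to pass from local to global optimality in discrete convex analysis \citep[see][]{murota}. Our contribution is to notice that here it handles all three notions without rankings, auxiliary exchange lemmas or tie-breaking. For the easier converse inclusions, we use the same coalition as the earlier proofs.

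Section \ref{prelim} sets out the model, Section \ref{results} contains the proof, and Section \ref{conclusion} explains why it also covers matroid constraints.

\section{Preliminaries}\label{prelim}

A market has a finite set $F$ of \emph{firms} and a finite set $W$ of \emph{workers}, disjoint from $F$. Worker $w$ has a weak order $R_w$ on $F\cup\{\emptyset\}$. Firm $f$ has a weak order $R_f$ on $2^W$ and a \emph{quota} $q_f\geq 1$. We write $P_a$ and $I_a$ for the strict preference and the indifference of agent $a$, and we identify singletons with their elements. A partner $b$ is \emph{acceptable} to $a$ if $b\,P_a\,\emptyset$. We assume \emph{no indifference to the empty set}: if $b$ is not acceptable to $a$, then $\emptyset\,P_a\,b$.

A set $T\subseteq W$ is \emph{feasible} for $f$ if $|T|\leq q_f$. We write $T-v+w$ for the result of removing $v$ from $T$ and adding $w$. Removing or adding $\emptyset$ changes nothing.

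\begin{definition}\label{responsive}
The preference $R_f$ is \textbf{responsive} if, whenever $v\in T\cup\{\emptyset\}$, $w\in W\setminus T$, and both $T$ and $T-v+w$ are feasible,
\[
(T-v+w)\,P_f\,T\iff w\,P_f\,v
\qquad\text{and}\qquad
(T-v+w)\,I_f\,T\iff w\,I_f\,v.
\]
\end{definition}

All firms are assumed to have responsive preferences.\footnote{This is condition (ii)$'$ of \citet{bjno}, for sets within the quota. The ranking of larger sets plays no role.} Taking $v=\emptyset$ shows that a firm is strictly worse off after dismissing an acceptable worker, and strictly better off after dismissing an unacceptable one.

A \emph{matching} $\mu$ gives the firms pairwise disjoint feasible sets $\mu(f)$. We put $\mu(w)=f$ if $w\in\mu(f)$, and $\mu(w)=\emptyset$ if there is no such firm. The matching is \emph{individually rational} if $f$ and $w$ are acceptable to each other whenever $w\in\mu(f)$.

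The definitions below share one pattern. We say that a list of comparisons of the form $x\,R_a\,y$ \emph{holds}
\begin{itemize}
\item \emph{in sense 1} if all of them hold strictly;
\item \emph{in sense 2} if all of them hold, and at least one holds strictly;
\item \emph{in sense 3} if all of them hold.
\end{itemize}

\subsection{The three notions of stability}

\begin{definition}\label{blocking}
Let $\mu$ be a matching and let $w\notin\mu(f)$. The pair $(f,w)$ \textbf{blocks $\mu$ in sense $k$} if the comparisons
\begin{equation}\label{pair}
w\,R_f\,v,\qquad f\,R_w\,\mu(w)
\end{equation}
hold in sense $k$ for some $v\in\mu(f)$ when $|\mu(f)|=q_f$, or for $v=\emptyset$ when $|\mu(f)|<q_f$.
\end{definition}

Since $w\,R_f\,\emptyset$ is equivalent to $w\,P_f\,\emptyset$, senses 1, 2 and 3 are exactly the blocking, weak blocking and super weak blocking of \citet{bjno}. An individually rational matching with no blocking pair in sense 1, 2 or 3 is \emph{stable}, \emph{strongly stable} or \emph{super stable}, respectively. These matchings form the sets $\mathcal S$, $\mathcal{SS}$ and $\mathcal{SSS}$.

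\begin{remark}\label{anyv}
If $\mu$ is individually rational, Definition \ref{blocking} is unchanged when we allow every $v\in\mu(f)\cup\{\emptyset\}$ for which $\mu(f)-v+w$ is feasible. Indeed, the only new possibility is that $f$ has a vacancy and $v\in\mu(f)$. Then $w\,R_f\,v\,P_f\,\emptyset$, so $\emptyset$ serves in place of $v$.
\end{remark}

\subsection{The three notions of core}

\begin{definition}
Let $\mu,\mu'$ be matchings, and let $C\subseteq F\cup W$ contain all the $\mu'$-partners of its members. Then $\mu'$ \textbf{dominates $\mu$ via $C$ in sense $k$} if $\mu'(c)\neq\mu(c)$ for some $c\in C$, and the comparisons
\begin{equation}\label{coalition}
\mu'(c)\,R_c\,\mu(c)\quad\text{for } c\in C
\end{equation}
hold in sense $k$.
\end{definition}

In senses 1 and 2, some assignment changes automatically. The three senses are thus the domination, weak domination and super weak domination of \citet{bjno}.\footnote{They write the condition on $C$ as $\mu'(C)=C$. As in their proofs, members of $C$ may be unmatched under $\mu'$. Likewise, an individually rational matching may leave workers unmatched.} The matchings undominated in sense 1, 2 or 3 form the \emph{core} $\mathcal C$, the \emph{strong core} $\mathcal C_S$ or the \emph{super core} $\mathcal C_{SS}$, respectively.

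\section{Results}\label{results}

The following statement combines Theorems 1, 2 and 3 of \citet{bjno}.

\begin{theorem}\label{main}
In every many-to-one market with responsive preferences and no indifference to the empty set,
\[
\mathcal S\subseteq\mathcal C,\qquad
\mathcal{SS}=\mathcal C_S,\qquad
\mathcal{SSS}=\mathcal C_{SS}.
\]
\end{theorem}

\begin{proof}
Fix a matching $\mu$ and a sense $k$; blocking and domination are meant in that sense. Given a firm $f$ and a set $T\subseteq W$, call the workers in $T\setminus\mu(f)$ \emph{newcomers}. A \emph{deviation} of $f$ is a feasible set $T\neq\mu(f)$ for which the comparisons
\begin{equation}\label{deviation}
T\,R_f\,\mu(f),\qquad f\,R_w\,\mu(w)\quad\text{for each newcomer } w
\end{equation}
hold in sense $k$.

For the three inclusions from left to right, suppose that $\mu$ is individually rational and that $\mu'$ dominates it via $C$. We find a blocking pair in two steps.

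\begin{itemize}
\item[\textbf{1.}] \textbf{Some firm has a deviation.}
Choose $c\in C$ with $\mu'(c)\neq\mu(c)$, taking one who strictly gains if there is one. If $c$ is a firm, let $f=c$. If $c$ is a worker, let $f=\mu'(c)$; this is a firm, since losing her job would make her worse off. For $T=\mu'(f)$ we have $T\neq\mu(f)$, and \eqref{deviation} is a sublist of \eqref{coalition} that includes the comparison of $c$. So $T$ is a deviation of $f$.

\item[\textbf{2.}] \textbf{A minimal deviation yields a blocking pair.}
Now let $T$ be a deviation of $f$ with the fewest newcomers. It has at least one, since merely dismissing acceptable workers makes $f$ worse off. Choose a newcomer $w$, taking one who strictly gains if there is one. Choose $v\in\mu(f)\setminus T$, or $v=\emptyset$ if $\mu(f)\subseteq T$. Either way, both $\mu(f)-v+w$ and
\[
T'=T-w+v
\]
are feasible. The newcomers of $T'$ are those of $T$ other than $w$. If $f$ strictly preferred $T'$ to $\mu(f)$, then $T'$ would be a deviation, whatever $k$ is, with fewer newcomers. Hence
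\[
T\;R_f\;\mu(f)\;R_f\;T'.
\]
Since $T=T'-v+w$, responsiveness gives $w\,R_f\,v$, strictly if $T\,P_f\,\mu(f)$. We also have $f\,R_w\,\mu(w)$, strictly if any newcomer of $T$ strictly gains. So \eqref{pair} holds in sense $k$ because \eqref{deviation} does, and $(f,w)$ blocks $\mu$ by Remark \ref{anyv}.
\end{itemize}

For the two reverse inclusions, let $k\in\{2,3\}$ and suppose that $\mu$ is not individually rational or has a blocking pair. If a worker $w$ has an unacceptable employer, the empty matching dominates $\mu$ via $\{w\}$. Otherwise, responsiveness gives a deviation $T$ of some firm $f$: take $T=\mu(f)-v$ if some $f$ employs an unacceptable worker $v$, and otherwise take $T=\mu(f)-v+w$ with $f,w,v$ as in Definition \ref{blocking}. Assign $T$ to $f$ and leave everyone else unmatched. The retained workers, those in $T\cap\mu(f)$, are indifferent to this change. By \eqref{deviation}, the new matching therefore dominates $\mu$ via $\{f\}\cup T$.
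\end{proof}

Retained workers are the only reason why the last paragraph excludes sense 1. This observation recovers Proposition 1 of \citet{bjno}.

\begin{proposition}
Under the assumptions of Theorem \ref{main}, if every quota equals one, then $\mathcal S=\mathcal C$.
\end{proposition}

\begin{proof}
Distinct sets $T$ and $\mu(f)$ of size at most one are disjoint. So no worker is retained, and the proof of the reverse inclusions also applies for $k=1$.
\end{proof}

A single retained worker can make the inclusion $\mathcal S\subseteq\mathcal C$ proper.

\begin{example}
There is one firm $f$, with quota two and preference
\[
\{w_1,w_2\}\;P_f\;w_1\;P_f\;w_2\;P_f\;\emptyset,
\]
and both workers find it acceptable. The matching with $\mu(f)=\{w_1\}$ is blocked by $(f,w_2)$ in sense 1. A worker can gain only by joining $f$, and $f$ can gain only by employing both workers. So a coalition in which everyone gains would contain $w_1$, who cannot gain. Hence $\mu\in\mathcal C\setminus\mathcal S$. \hfill$\Diamond$
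\end{example}

\section{Concluding remarks}\label{conclusion}

The same proof gives the three theorems of \citet{kamiyama}. In his model only mutually acceptable pairs can be matched, the feasible sets of each firm are the independent sets of a matroid, and preferences over them satisfy Definition \ref{responsive}. His blocking pairs are those described in Remark \ref{anyv}. Only the choice of $v$ in Step 2 has to change, and the usual symmetric exchange argument \citep[cf.][]{brualdi} supplies it. If $\mu(f)+w$ is independent, take $v=\emptyset$. Otherwise, let $K$ be the unique circuit in $\mu(f)+w$. The set $K-w$ spans $w$ and $T-w$ does not, so some $v\in K-w$ lies outside the span of $T-w$. Then $v\in\mu(f)\setminus T$, and both $\mu(f)-v+w$ and $T-w+v$ are independent, as Step 2 requires.

\citet{bjno} ask whether their results extend to substitutable preferences. Our argument relies on a firm judging an exchange in the same way whoever else it employs, so it does not settle that question.

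\begin{thebibliography}{9}

\bibitem[Bonifacio et~al.(2024)]{bjno}
Bonifacio, A.~G., N.~Juarez, P.~Neme, and J.~Oviedo (2024): ``Core and stability notions in many-to-one matching markets with indifferences,'' \emph{International Journal of Game Theory}, 53, 143--157. arXiv:2203.16293.

\bibitem[Brualdi(1969)]{brualdi}
Brualdi, R.~A. (1969): ``Comments on bases in dependence structures,'' \emph{Bulletin of the Australian Mathematical Society}, 1, 161--167.

\bibitem[Irving(1994)]{irving}
Irving, R.~W. (1994): ``Stable marriage and indifference,'' \emph{Discrete Applied Mathematics}, 48, 261--272.

\bibitem[Kamiyama(2024)]{kamiyama}
Kamiyama, N. (2024): ``The set of stable matchings and the core in a matching market with ties and matroid constraints,'' arXiv:2405.00342.

\bibitem[Murota(2003)]{murota}
Murota, K. (2003): \emph{Discrete Convex Analysis}, SIAM.

\bibitem[Roth(1985)]{roth}
Roth, A.~E. (1985): ``Common and conflicting interests in two-sided matching markets,'' \emph{European Economic Review}, 27, 75--96.

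\bibitem[Roth and Sotomayor(1990)]{rs}
Roth, A.~E. and M.~Sotomayor (1990): \emph{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}, Cambridge University Press.

\end{thebibliography}

\end{document}
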